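# A sharp threshold for the collapse of objective branching on random linear fronts

Claude

*Autonomous unpublished manuscript*

**Abstract:** Objective branching splits a Branch-and-Bound node into disjoint subproblems in the objective space. With $p\ge3$ objectives, the subproblems are obtained by merging overlapping local upper bounds. We ask how much of the lower bound set must be dominated before merging leaves anything to branch on. We answer this question asymptotically, for every fixed $p\ge 3$, in the following model. The upper bound set is a Poisson sample of $n$ points on average from a simplex, and the lower bound set is a parallel facet. Let $q$ be the expected non-dominated fraction of the facet, and suppose that $q(\log n)^{p-2}\to c\in(0,\infty)$. We determine a constant $c_p$ such that, with high probability, almost no local upper bound is merged if $c<c_p$, whereas merging returns the cone of the parent node if $c>c_p$. This collapse occurs although only a vanishing part of the facet is non-dominated and almost all relevant local upper bounds overlap no other.

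**Keywords:** multi-objective optimization; branch & bound; objective branching; local upper bounds; bootstrap percolation

## 1 Introduction

A multi-objective Branch-and-Bound (B&B) algorithm compares the lower bound set of each node with the outcomes found so far. Often a part of the lower bound set is dominated, but not all of it. *Objective branching* then creates subproblems with upper bounds on the objective values, so that dominated regions are not searched again.

For two objectives, the technique goes back to Stidsen, Andersen, and Dammann (2014). It was refined by Gadegaard, Nielsen, and Ehrgott (2019) and by Parragh and Tricoire (2019). Forget, Gadegaard, Klamroth, Nielsen, and Przybylski (2020, 2022) extend it to more objectives. They start from the local upper bounds of Klamroth, Lacour, and Vanderpooten (2015) and merge overlapping ones into *super local upper bounds* until the subproblems are disjoint. Forget and Parragh (2024) report that the technique cannot be applied as often as in the bi-objective case. To our knowledge, there is no quantitative result on when it produces a split at all.

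Two lines of work in probability are related to this question. The first concerns what random points leave uncovered. Fill and Naiman (2020) study the region not dominated by a sample with independent coordinates. Hall (1985) and Janson (1986) describe the small holes left by many random convex sets. None of these works considers merging.

The second line is bootstrap percolation, in which nearby rectangles are repeatedly replaced by their bounding rectangle. Aizenman and Lebowitz (1988) show that a density tending to zero suffices to fill a large box. Holroyd (2003) determines the sharp constant in two dimensions, and Balogh, Bollobás, Duminil-Copin, and Morris (2012) treat all dimensions. These results concern independent sites of a lattice. The closest continuum model we know of merges random discs into convex hulls. It is studied by simulation and heuristics in Martin-Calle and Pierre-Louis (2023).

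In this paper we treat the merging of local upper bounds as a process of this kind. We consider a random upper bound set on a simplex and a parallel, flat lower bound set. There are three contributions:

1. For each fixed $p\ge3$, we prove that objective branching collapses to the cone of the parent node at a non-dominated fraction $(c_p+o(1))/(\log n)^{p-2}$, and we give $c_p$ explicitly.
2. We show that at a fixed factor below this threshold, almost every dominated local upper bound gives its own subproblem. The number of subproblems thus drops from $n^{1-o(1)}$ to one.
3. We prove a deterministic inequality that bounds the growth produced by merging in terms of the volume that the upper bound set must avoid.

The inequality is needed because local upper bounds are strongly dependent at distances much larger than their own size. The overall plan of the proof follows Aizenman and Lebowitz (1988) and Holroyd (2003): locate a critical scale, decompose the merging history, and apply a disjoint-occurrence inequality.

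Section 2 introduces the model, and Section 3 states the result. Section 4 describes the non-dominated part of the lower bound set. Sections 5 and 6 treat the two sides of the threshold, and Section 7 concludes.

## 2 Definitions and notations

All objectives are minimized. For $x,y\in\mathbb R^p$, we write $x\leqq y$ ("$x$ is below $y$") if $x_k\le y_k$ for all $k$, and $x<y$ if all these inequalities are strict. The componentwise minimum and maximum are $x\wedge y$ and $x\vee y$. Rounding is also componentwise. The unit vectors are $\mathbf e_k$, and $\mathbf 1$ is their sum. We put

$$C(s)=\{y\mid y\leqq s\},\qquad \sigma(s)=s_1+\dots+s_p,\qquad H_r=\{y\mid\sigma(y)=r\}.$$

We will often use the identity

$$\sigma(x\vee y)+\sigma(x\wedge y)=\sigma(x)+\sigma(y).\tag{1}$$

### 2.1 A node with a random linear front

Consider a node whose outcomes are restricted to the cone $C(0)$.

**Definition 1.** *Let $n>0$ and $0<\gamma<1$. The upper bound set $\mathcal U$ consists of a Poisson number, with mean $n$, of independent uniform points of $C(0)\cap H_{-1}$. The lower bound set is $\mathcal L=C(0)\cap H_{-1+\gamma}$.*

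Thus $\gamma$ is the gap between the bound sets. Any other common positive normal vector reduces to this case by scaling the objectives. A given point of $\mathcal L$ is not dominated by $\mathcal U$ with probability

$$q=\exp(-n\gamma^{p-1}).$$

The *local upper bounds* are the maximal points of $\{y\leqq0\mid \nexists z\in\mathcal U,\ z<y\}$. A point $s\leqq0$ is weakly dominated by $\mathcal L$ if and only if $\sigma(s)\ge-1+\gamma$. Let $\mathcal D$ be the set of local upper bounds with this property. Almost surely, no test made during merging holds with equality, so weak dominance and dominance need not be distinguished.

### 2.2 Super local upper bounds

Two points $s,s'$ *meet* if $s\wedge s'$ is weakly dominated by $\mathcal L$. Algorithm 3 of Forget et al. (2020) starts from $\mathcal D$ and, as long as two points $s,s'$ meet, replaces them by $s\vee s'$. Its output $\mathcal S$ is the set of *super local upper bounds*. One subproblem is created for each cone $C(s)$, $s\in\mathcal S$.

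**Definition 2.** *A* merge tree *over $\mathcal D$ is a rooted binary tree whose leaves are distinct points of $\mathcal D$. Each internal vertex is the maximum $b^1\vee b^2$ of its two children, which must meet. The root is said to be* spanned *by $\mathcal D$.*

**Lemma 1.** *Suppose that every point of $\mathcal D$ is below a point of a finite set $\mathcal D'$, and let $\mathcal S'$ be an output of merging for $\mathcal D'$. Then every point spanned by $\mathcal D$ is below a point of $\mathcal S'$. In particular, $\mathcal S$ is the set of maximal points spanned by $\mathcal D$.*

*Proof.* Two points that meet cannot be below different points of $\mathcal S'$, since these would then meet. The first claim follows by induction on the merge tree. For the second, take $\mathcal D'=\mathcal D$ and note that the points of $\mathcal S$ are spanned and pairwise incomparable. □

This recovers the uniqueness of $\mathcal S$ (Forget et al., 2020, Theorem 3). Note that merges can cascade. If the lower bound set lies in $H_0$, then $(4,3,-6)$ meets neither $(5,0,0)$ nor $(1,4,0)$, but it meets the result of merging these two. Lemma 2 of the 2020 preprint overlooks this possibility, and we do not use that lemma.

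### 2.3 Tools for Poisson processes

We use the multivariate Mecke equation and the Harris inequality, which states that decreasing events of a Poisson process are positively correlated (Last and Penrose, 2017).

We also use the BK inequality for marked Poisson processes on a bounded region (van den Berg, 1996). If $\mathcal E_1,\dots,\mathcal E_j$ are increasing events, then the probability that the process has pairwise disjoint subsets $\Pi_i\in\mathcal E_i$, $i=1,\dots,j$, is at most $\prod_i\mathbb P(\mathcal E_i)$.

## 3 The threshold

### 3.1 The constant

For $\rho>0$, let $g(\rho)$ be the solution $g\in(0,1)$ of

$$\frac1g=\sum_{k\ge1}\frac{\rho^k}{k!\,(k-g)}.\tag{2}$$

The left side decreases in $g$, and the right side increases in $g$ and in $\rho$. Hence $g(\rho)$ is well defined, continuous and decreasing. Since $k!(k-g)\le(k+1)!$, we have $g(\rho)\le\rho/(e^\rho-1-\rho)$. For $p\ge3$ we may therefore define

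$$\Lambda_p=\int_0^\infty g(x^{p-2})\,dx,\qquad c_p=(p-2)!\,\Lambda_p^{\,p-2}.$$

A rough numerical integration gives $c_3\approx1.3$. The function $g$ is the decay rate of the busy period of the $M/M/\infty$ queue (see Guillemin and Simonian, 1995). We need this fact in the following form.

**Lemma 2.** *Let the intervals $[\xi,\xi+r]$ form a Poisson process with intensity $\rho e^{-r}d\xi\,dr$. They cover a given finite union $I$ of intervals with probability at most $e^{-g(\rho)|I|}$. They cover $[0,L]$ with probability $e^{-g(\rho)L+O(1)}$ as $L\to\infty$.*

*Proof.* The number of intervals covering a point is a stationary birth-and-death chain. It is reversible with respect to $\pi_k=e^{-\rho}\rho^k/k!$. Its negative generator $\mathcal G$ has an orthonormal eigenbasis in $L^2(\pi)$, the Charlier polynomials, with eigenvalues $0,1,2,\dots$. The probability of going from state $0$ to state $0$ in time $x$ is

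$$\exp(-\rho(1-e^{-x}))=\sum_k\pi_ke^{-kx}.$$

Hence the normalized indicator $\chi$ of state $0$ has squared coefficients $\pi_k$ in this basis.

The chain killed at $0$ corresponds to the compression of $\mathcal G$ to $\chi^\perp$. Its spectrum is discrete by the min-max principle. The spectrum is positive because only constants have zero energy. A number $g\in(0,1)$ is an eigenvalue if and only if $(\mathcal G-g)^{-1}\chi\perp\chi$, that is, $\sum_k\pi_k/(k-g)=0$. This is equation (2).

The killed semigroup therefore has norm $e^{-g(\rho)x}$ at time $x$, while the unkilled one has norm $1$. Alternating the two proves the first claim. The lowest eigenfunction can be taken non-negative, so it is not orthogonal to the constants. This proves the second claim. □

### 3.2 Main result

**Theorem 1.** *Fix $p\ge3$. In the model of Definition 1, let $n\to\infty$ and $q(\log n)^{p-2}\to c\in(0,\infty)$. The following statements hold with probability tending to one.*

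*(a) We have*
$$|\mathcal D|=(1+o(1))\,nq\,\frac{((p-1)\log(1/q))^{p-2}}{(p-2)!},$$
*and all but $o(|\mathcal D|)$ points of $\mathcal D$ meet no other point of $\mathcal D$.*

*(b) If $c>c_p$, then $\mathcal S=\{0\}$.*

*(c) If $c<c_p$, then all but $o(|\mathcal D|)$ points of $\mathcal D$ belong to $\mathcal S$.*

Part (a) is of the type known from Hall (1985) and Janson (1986). Parts (b) and (c) are the new results. They have no counterpart for $p=2$. There, the minimum of two distinct local upper bounds is below a point of $\mathcal U$, so $\mathcal S=\mathcal D$ for every $\gamma$.

**Corollary 1.** *Fix $p\ge 3$. Then $\mathbb P(\mathcal S=\{0\})\to1$ if $\liminf q(\log n)^{p-2}>c_p$, and $\mathbb P(\mathcal S=\{0\})\to0$ if $\limsup q(\log n)^{p-2}<c_p$. The same holds if $\mathcal U$ consists of exactly $n$ independent uniform points.*

*Proof.* By Lemma 1, $\mathcal S=\{0\}$ means that $0$ is spanned. This property is preserved when $\gamma$ decreases and when points of $\mathcal U$ are deleted. It thus suffices to treat finite positive limits $c\ne c_p$, where Theorem 1 applies. A sample of exactly $n$ points can be coupled to lie, with probability tending to one, between Poisson samples with means $n\pm n^{2/3}$. These means change $q$ by a factor $1+o(1)$. □

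## 4 The non-dominated part of the lower bound set

From now on, the assumptions of Theorem 1 hold and $n$ is large.

### 4.1 A change of scale

Put

$$d=p-1,\quad \mu=\log(1/q),\quad t=d\mu,\quad \ell=t^2,\quad \alpha=q\ell^d,\quad R=\big((d-1)!/q\big)^{1/(d-1)}.$$

Then $t=\Theta(\log R)$, $\alpha\to0$, and

$$\Lambda_pR\sim(c_p/c)^{1/(p-2)}\log n.\tag{3}$$

Scale the objective space by $t/\gamma$ and translate it so that $\mathcal L\subset H_0$ and $\mathcal U\subset H_{-t}$. The origin is moved to a point $\hat s$. Extend $\mathcal U$ to a homogeneous Poisson process on all of $H_{-t}$, with intensity measure $\lambda$.

On $H_0$ we use the volume $dy_1\cdots dy_d$, which is invariant under permutations of the $p$ coordinates. Distances are measured by the maximum norm of $(y_1,\dots,y_d)$.

We call $\sigma(s)$ the *size* of $s$. If $\sigma(s)\ge0$, then $T(s)=C(s)\cap H_0$ is a simplex of diameter $\sigma(s)$ and volume $\sigma(s)^d/d!$. On it, $y_k$ ranges over the *$k$-interval* $[s_k-\sigma(s),s_k]$ of $s$. In particular, $T(s)\subseteq T(s')$ if and only if $s\leqq s'$. We have

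$$\mathcal L=T(\hat s),\qquad \operatorname{vol}(\mathcal L)\sim nt^{d-1}/(d-1)!.\tag{4}$$

Two points meet exactly when $\sigma(s\wedge s')\ge0$, that is, when their simplices intersect. We use this definition outside $C(\hat s)$ as well. By (1), the size of a merged point is at most the sum of the two sizes.

The *shadow* of $X\subset\mathbb R^p$ is $\operatorname{sh}(X)=H_{-t}\cap\bigcup_{x\in X}C(x)$. Subsets of $H_0$ at distance more than $t$ have disjoint shadows. For a single point,

$$\lambda(\operatorname{sh}(s))=m(\sigma(s)),\qquad m(r)=\mu(1+r/t)_+^d .$$

The function $m$ is convex, with $m(0)=\mu$ and $m'(0)=1$. It satisfies

$$m(r)\ge\mu+r\quad(r\in\mathbb R),\qquad \mu-m(-r)\ge\min(r,t)/d\quad(r\ge0).\tag{5}$$

A point $y$ is *free* if no point $z$ of the process satisfies $z<y$. Let $V$ be the set of free points of $H_0$. For $X\subset H_0$, the set $V\cap X$ depends only on the process in $\operatorname{sh}(X)$.

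A *hole* is a maximal free point of non-negative size. Almost surely, $V$ is the union of the simplices of the holes. Let $\mathcal D^+$ be the set of holes whose simplices intersect $\mathcal L$. Every hole below $\hat s$ belongs to $\mathcal D$, and every point of $\mathcal D$ equals $u\wedge\hat s$ for some $u\in\mathcal D^+$.

### 4.2 Single holes

Tile $H_0$ by a grid of closed cubes of side $\ell$, called *cells*. The *core* of a cell is the concentric cube of side $\ell-2t$. Distinct cores have disjoint shadows. A hole $u$ is *isolated* if $V\setminus T(u)$ has no point within distance $3\ell$ of $T(u)$. A cell is *perfect* if its core contains the simplex of an isolated hole.

**Lemma 3.**

*(a) The holes have intensity $\nu(\sigma(u))\,du$, where $\nu(r)=(1+r/t)^{p(d-1)}e^{-m(r)}$. In particular, $\nu(r)\sim qe^{-r}$ uniformly for bounded $r$.*

*(b) Given that $u$ is a hole, it is isolated with probability $1-o(1)$, uniformly for bounded $\sigma(u)$.*

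*(c) The expected number of holes whose simplices intersect a given cell is $(1+o(1))\alpha$. So is the probability that the cell is perfect.*

*(d) For fixed $\delta>0$, a given cell intersects the simplex of a hole of size at least $\delta R$ with probability $e^{-\omega(R)}$.*

*Proof.* A free point $u$ is maximal if and only if, for each $k$, the process has a point $z^k$ with $z^k_k=u_k$ and $z^k_j<u_j$ for $j\ne k$. In the Mecke equation, each $z^k$ contributes $m'(\sigma(u))\,du_k$, and being free contributes $e^{-m(\sigma(u))}$. This proves (a).

The same equation gives the conditional law. The $z^k$ are uniform on the facets of $\operatorname{sh}(u)$, and the process outside $\operatorname{sh}(u)$ is unchanged. Let $\sigma(u)\le M$. With probability $1-o(1)$ we have $z^k_j<u_j-\sqrt t$ for all $j\ne k$. In that case, no $y\in H_0\setminus T(u)$ with $y\geqq u-\sqrt t\,\mathbf 1$ is free.

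For any other $y\in H_0\setminus T(u)$, put $x=u+\lfloor y-u\rfloor$. Then $\sigma(x)>-p$ and $\sigma(x\wedge u)\le M-\sqrt t$. If $y$ is free, so is $x$. By (5), this has conditional probability at most

$$\exp\big(m(M-\sqrt t)-m(-p)\big)=O(e^{-\sqrt t/d}).$$

Only $O(\ell^d)$ points $x$ arise within distance $3\ell$, which proves (b).

Let $u$ have size $r$. If $T(u)$ intersects the cell, then $(u_1,\dots,u_d)$ lies in a cube of side $\ell+r$. The simplex lies in the core exactly when $(u_1,\dots,u_d)$ lies in a certain cube of side $\ell-2t-r$. A core contains the simplex of at most one isolated hole. Since $\nu(r)\le qe^{-r/2}$, part (c) follows from (a) and (b) by dominated convergence. Part (d) follows from (a) and $m(r)\ge r^2/(dt)$. □

*Proof of Theorem 1(a).* Let $Z$ be the number of perfect cells contained in $\mathcal L$. Then $Z\le|\mathcal D|\le|\mathcal D^+|$. By Lemma 3(c), both $\mathbb EZ$ and $\mathbb E|\mathcal D^+|$ are $(1+o(1))q\operatorname{vol}(\mathcal L)$. Each indicator in $Z$ depends on boundedly many others, so $\operatorname{Var}Z=O(\mathbb EZ)$. By Chebyshev's and Markov's inequalities, $Z\sim|\mathcal D|\sim q\operatorname{vol}(\mathcal L)$ in probability. Now (4) gives the formula.

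If the hole $u$ of a cell counted by $Z$ meets $u'\in\mathcal D$, then the connected set $T(u')\subset V$ lies in $T(u)$. Hence $u'=u$. □

### 4.3 Clusters of holes

A *block* is a finite set $O$ of cells with connected union. We write $|O|$ for the number of cells and otherwise identify $O$ with this union. A block is *open* if each of its cells intersects $V$. Its *weight* is then

$$w(O)=\lambda(\operatorname{sh}(V\cap O))-\mu\ge0.$$

Given a constant $M$, an open block is *simple* if it is a single cell and $V\cap O=T(u)$ for a hole $u$ of size at most $M$. Every other open block is *complex*. All of this is determined by the process in $\operatorname{sh}(O)$.

**Lemma 4.** *Fix $\theta\in(0,1)$ and a cell $Q$. Then*

$$\sum_{O\ni Q}2^{|O|}\,\mathbb E\big[e^{\theta w(O)};\,O\text{ open}\big]=O(\alpha).$$

*For every $\varepsilon>0$ there is an $M$ such that, for large $n$, the same sum with "complex" in place of "open" is at most $\varepsilon\alpha$.*

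*Proof.* Fix $\theta'\in(\theta,1)$. We first show that, uniformly over integers $k\ge1$,

$$\sum_{O\ni Q}2^{|O|}\,\mathbb P\big(O\text{ open},\ k\le w(O)<k+1\big)=O(\alpha e^{-\theta'k}).\tag{6}$$

A point lies in the shadows of at most $2^d$ cells. Hence $|O|\le2^d(1+w(O)/\mu)$. The number of blocks containing $Q$ grows at most exponentially in $|O|$. So the sum of $2^{|O|}$ over the relevant blocks is $\exp(O(1+k/\mu))$.

Fix $\eta>0$ with $1-2p\eta>\theta'$. Put $X=V\cap O$ and $\zeta=\eta\min(k,\mu)$. Round all points of $X$ down to $\zeta\mathbb Z^p$, obtaining a set $Y$ of free points.

For compact $X$ and compact convex $\Sigma$, the volume of $sX+\Sigma$ is non-decreasing in $s\ge0$ (Fradelizi and Marsiglietti, 2014, Proposition 2.1). Thus $\operatorname{vol}(X+\tau\Sigma)\ge\tau^d\operatorname{vol}(X+\Sigma)$ for $0<\tau\le1$. The shadow of $X$ is the sum of $X$ and a simplex. The shadow of $Y$ contains that of $X-\zeta\mathbf 1$, in which the simplex is scaled by $1-p\zeta/t$. Consequently,

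$$\lambda(\operatorname{sh}(Y))\ge(1-p\zeta/t)^d(\mu+k)\ge(1-p\zeta/\mu)(\mu+k)\ge\mu+(1-2p\eta)k.$$

Each possible set $Y$ is therefore free with probability at most $qe^{-(1-2p\eta)k}$. It remains to count these sets for a given $O$.

- Suppose that $k+1\le\mu$. Any $y,y'\in X$ satisfy $\mu-m(\sigma(y\wedge y'))\le w(O)<\mu$. By (5), their distance is at most $-\sigma(y\wedge y')\le2dk$. So $Y$ extends over $O(1)$ grid steps and has a point rounded from $Q$. There are $O(\ell^d)$ such sets.
- Suppose that $k+1>\mu$. The argument that bounds $|O|$ shows that $X$ intersects $O(k/\mu)$ cubes of a grid of side $2t$. So $Y$ has $O(k/\mu)$ points, chosen among $O(\ell^dk/\mu)$ candidates. There are $\exp(O(k\log t/t))$ such sets.

This proves (6). Blocks of weight less than $1$ have boundedly many cells and contribute $O(\alpha)$ by Lemma 3(c). The first claim follows.

By (6), blocks of weight at least $M$ contribute at most $\varepsilon\alpha/2$ if $M$ is large. Suppose that $Q$ is perfect and that $O\ni Q$ is open with $w(O)<M$. Then $O=\{Q\}$, and its hole has size at most $w(O)$, so $O$ is simple. The remaining terms are thus at most a constant times the probability that $Q$ is open but not perfect. This is $o(\alpha)$ by Lemma 3(c). □

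Let $B$ be a cube made of cells. Its *clusters* are the maximal open blocks in $B$. Distinct clusters are at distance at least $\ell$. Let $\Pi$ be the set of holes of the simple clusters. For a constant $h\ge0$, put

$$W=\sum_{\text{complex clusters }O}\big(w(O)+ph\big).$$

The next lemma replaces $\Pi$ by a Poisson process. Its error is multiplicative, which matters because we apply it to exponentially unlikely events.

**Lemma 5.** *Let $B$ have side $O(R)$, and fix $\theta\in(0,1)$, $h\ge0$ and $\varepsilon>0$. There are a constant $M$ and $q'\sim q$ such that, for large $n$ and every event $\mathcal E$,*

$$\mathbb E\big[e^{\theta W};\,\Pi\in\mathcal E\big]\le e^{\varepsilon R}\,\mathbb P(\Pi^*\in\mathcal E).$$

*Here $\Pi^*$ is a Poisson process with intensity $q'e^{-\sigma(u)}du$ on $\{u\mid0\le\sigma(u)\le M,\ T(u)\subseteq B\}$.*

*Proof.* Let $B$ have $N$ cells, so that $\alpha N=O(R)$. By Lemma 3(c), a core misses $V$ with probability at most $e^{-\alpha'}$, where $\alpha'\sim\alpha$.

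Suppose that the pairwise non-touching blocks $O_1,\dots,O_i$ are the clusters. Then $V$ misses the cores of all cells of $B$ that touch none of them. This event and the configurations in the individual blocks are mutually independent. The event has probability at most

$$e^{-\alpha'N}\prod_{j\le i} e^{3^d\alpha'|O_j|}.$$

Sum over all families of blocks, with each block declared simple or complex, and then drop the non-touching condition. Since $e^{3^d\alpha'}\le2$, the complex blocks contribute a factor of at most

$$\exp\Big(\sum_{O\subseteq B}2^{|O|}e^{\theta ph}\,\mathbb E\big[e^{\theta w(O)};\,O\text{ complex}\big]\Big).$$

By Lemma 4, this is at most $e^{\varepsilon R/2}$ for a suitable $M$.

Put $q'=qe^{3^d\alpha'}(1+M/t)^{p(d-1)}$. By Lemma 3(a), the simple blocks contribute at most

$$\sum_{j\ge0}\frac1{j!}\int 1_{\mathcal E}(\{u^1,\dots,u^j\})\prod_{i\le j} q'e^{-\sigma(u^i)}du^i\le e^{q'\operatorname{vol}(B)}\,\mathbb P(\Pi^*\in\mathcal E).$$

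Finally, $q'\operatorname{vol}(B)-\alpha'N=o(R)$. □

## 5 Collapse above the threshold

A super local upper bound keeps growing as long as one facet of its simplex runs through free points. For $\sigma(x)\ge0$, let $E_k(x,L)$ be the following event: for every $\xi\in[0,L]$, the set $V\cap T(x+\xi\mathbf e_k)$ has a point $y$ with $y_k=x_k+\xi$.

This event is decreasing. Its probability $P_L(r)$ depends only on $L$ and $r=\sigma(x)$, and it is non-decreasing in $r$.

**Lemma 6.** *If $x\leqq s\in\mathcal S$, $x+L\mathbf e_k\leqq\hat s$, and $E_k(x,L)$ occurs, then $x+L\mathbf e_k\leqq s$.*

*Proof.* Otherwise, let $\xi$ decrease to $s_k-x_k$. The corresponding free points lie in $\mathcal L\setminus T(s)$. Hence they lie in the finitely many closed simplices $T(s')$ with $s'\in\mathcal S\setminus\{s\}$. They have a limit point in $T(s)$, so $s$ meets some $s'$. This is impossible. □

**Lemma 7.** *For $r\ge R$ we have $1-P_1(r)\le e^{-r/(20R)}$. Moreover, $P_{R^3}(0)\ge e^{-(\Lambda_p+o(1))R}$.*

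*Proof.* Take $k=1$, and translate the grid so that the level $y_1=x_1$ is in the middle of a layer of cells. As $r/\ell\to\infty$, this layer has $(1+o(1))(r/\ell)^{d-1}/(d-1)!$ cores inside $\{y\mid y_j\le x_j\text{ for }j\ge2\}$.

If $V$ intersects such a core exactly in the simplex of one hole, record the $1$-interval of that hole. The cores act independently. By Lemma 3(a) and (b), each records $[x_1+\xi,x_1+\xi+r']$ with density $(1+o(1))q\ell^{d-1}e^{-r'}$, uniformly for bounded $(\xi,r')$. The densities add up to $(1+o(1))(r/R)^{d-1}e^{-r'}$. If the recorded intervals cover $[x_1,x_1+L]$, then $E_1(x,L)$ occurs.

Any interval with $\xi\in[-1,0]$ and $r'\in[2,3]$ suffices for $L=1$. Since $e^{-2}-e^{-3}>1/20$, the first claim follows.

For $r=aR$ with $a>0$ fixed, the recorded intervals converge to the Poisson process of Lemma 2 with $\rho=a^{d-1}$. The convergence is in total variation on bounded sets. Hence, for every $\varepsilon'>0$ and every sufficiently large fixed $L$,

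$$\liminf_{n\to\infty}P_L(aR)\ge e^{-(g(a^{d-1})+\varepsilon')L}.\tag{7}$$

We also have $P_L(0)\ge e^{-\mu-L}$ for every $L$. Indeed, it suffices that the segment $x+\xi(\mathbf e_1-\mathbf e_2)$, $0\le\xi\le L$, is free. Its shadow consists of $\operatorname{sh}(x)$ and one slice of measure $m'(0)\,d\xi=d\xi$ for each $\xi$.

Fix a small $\varepsilon$ and a large multiple $K$ of $\varepsilon$. Cover the range of sizes $[0,R^3]$ in three parts:

- On $[0,\varepsilon R]$, use the free segment.
- On $[j\varepsilon R,(j+1)\varepsilon R]$ with $1\le j<K/\varepsilon$, use pieces of length $L$, and apply (7) with $a=j\varepsilon$ and $\varepsilon'=\varepsilon/K$.
- Beyond $KR$, use pieces of length $1$ and the first claim.

Since $\sum_{j\ge1}\varepsilon g((j\varepsilon)^{d-1})\le\Lambda_p$, the Harris inequality gives

$$-\log P_{R^3}(0)\le\big(\Lambda_p+2\varepsilon+O(e^{-K/20})+o(1)\big)R.$$

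Let $\varepsilon\to0$ and $K\to\infty$. □

*Proof of Theorem 1(b).* By (4), $\mathcal L$ contains $n^{1-o(1)}$ simplices $T(x+R^3\mathbf e_1)$, $x\in H_0$, with disjoint shadows. The corresponding events $E_1(x,R^3)$ are independent. By Lemma 7 and (3), each has probability at least $n^{-1+\varepsilon}$ for some fixed $\varepsilon>0$. With probability tending to one, one of them occurs. Its point $x$ is free, and therefore below some $s\in\mathcal S$. Lemma 6 gives $\sigma(s)\ge R^3$.

There are $n^{O(1)}$ points $x\in\hat s+\mathbb Z^p$ with $x\leqq\hat s$ and $\sigma(x)\ge R^3-p$. For each of them and each $k$, the event $E_k(x,1)$ fails with probability $e^{-\Omega(R^2)}$. So with probability tending to one, all these events occur.

If $s_k<\hat s_k$ for some $k$, take $x=\hat s+\lfloor s-\hat s\rfloor$. Lemma 6 gives $x+\mathbf e_k\leqq s$, a contradiction. Thus $s=\hat s$ and $\mathcal S=\{\hat s\}$. □

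## 6 Branching below the threshold

We now show that no way of producing a large super local upper bound is substantially more likely than moving a single facet.

### 6.1 A potential for merge trees

Fix a cube $B$ of cells and a constant $h\ge0$. Every hole with $T(u)\subseteq B$ belongs to one cluster. For a set $A$ of such holes, let $A_O$ be its part in the cluster $O$. Define

$$f(v)=\big(v-m(-ph)\big)_+,\qquad \phi_A(x)=\sum_Of\big(\lambda(\operatorname{sh}(A_O)\cap C(x))\big),$$

and put $a=m'(-ph)=1-o(1)$. The function $f$ is non-decreasing, convex and superadditive, and different clusters have disjoint shadows. This gives two properties.

- **(P1)** For $x\leqq x'$, the increment $\phi_A(x')-\phi_A(x)$ is non-negative and does not decrease when $A$ is enlarged.
- **(P2)** $\phi_A(x)\le f\big(\lambda(\operatorname{sh}(A)\cap C(x))\big)$.

**Lemma 8.** *Let $b$ be the root of a merge tree with leaf set $A$. If $\sigma(x\wedge b)\ge-ph$, then*

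$$\phi_A(x\vee b)-\phi_A(x)\ge a\big(\sigma(x\vee b)-\sigma(x)\big).\tag{8}$$

*In particular,*

$$\phi_A(b)\ge a\big(\sigma(b)+ph\big).\tag{9}$$

*Proof.* Write $r_0=-ph$ and $r=\sigma(x\wedge b)$. By (1), the right side of (8) is $a(\sigma(b)-r)$. Inequality (9) follows from (8) for any one $x\leqq b$ of size $r_0$.

We use induction on the tree. If $b$ is a leaf, the left side of (8) is $m(\sigma(b))-m(r)$, and the claim follows from convexity. Otherwise, let $b^1,b^2$ be the children and put $r_i=\sigma(x\wedge b^i)$.

Suppose first that $r_1\ge r_0$. Apply the induction hypothesis to $x$ and $b^1$. Then apply it to $x\vee b^1$ and $b^2$, which is allowed because $b^1$ and $b^2$ meet. By (P1), the two inequalities add up to (8). The case $r_2\ge r_0$ is symmetric. Taking $x\leqq b^1$ of size $r_0$, we already obtain (9) for $b$.

Suppose now that $r_1,r_2<r_0\le r$. The set $\operatorname{sh}(A)\cap C(x)$ lies in the union of the shadows of $x\wedge b^1$ and $x\wedge b^2$. The maximum of these two points is $x\wedge b$. By (1), the union has measure

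$$m(r_1)+m(r_2)-m(r_1+r_2-r).$$

By convexity, this expression is non-decreasing in $r_1$ and $r_2$ as long as both are at most $r$. It is therefore at most

$$2m(r_0)-m(2r_0-r)\le m(r_0)+a(r-r_0).$$

Now (P2) gives $\phi_A(x)\le a(r-r_0)$. Subtracting this from (9) proves (8). □

### 6.2 Decomposing a merge tree

Fix $\delta>0$, and call a point *large* if its size exceeds $\delta R$. Consider a merge tree of holes with a large root $b^*$, with $T(b^*)\subseteq B$, and without large leaves.

A leaf in $\Pi$ is *crowded* if it descends from an internal vertex of size at most $2\delta R$. The other leaves in $\Pi$ are *regular*. Let $F(b)$ be the set of non-regular leaves in the subtree of $b$. These are the crowded leaves and the leaves in complex clusters.

Algorithm 1 rebuilds a large vertex by an increasing sequence of points $s$. We call one execution of it, without its recursive calls, a *run*.

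**Algorithm 1** Run($b$), for a large vertex $b$

> **Step 0:** In the subtree of $b$, choose a large vertex $b^0$ with no large child. Set $s\leftarrow b^0+h\mathbf 1$.
>
> **Step 1:** If $b\leqq s$, stop. Otherwise, choose a vertex $b'$ in the subtree of $b$ that meets $s$ and is not below $s$, such that no proper descendant of $b'$ has both properties.
>
> **Step 2:** Perform one of the following, and return to Step 1.
> - *Regular step:* if $b'$ is a regular leaf, set $s\leftarrow s\vee b'$.
> - *Jump:* if $b'$ is large, call Run($b'$) with its own variable $s$. Then set $s\leftarrow s\vee(b'+h\mathbf 1)$.
> - *Paid step:* in all other cases, set $s\leftarrow s\vee(b'+h\mathbf 1)$.

The vertex $b'$ exists because $b$ meets $s$. If $b'$ is internal, then *neither of its children meets $s$*. Indeed, a child that meets $s$ is below $s$ by the choice of $b'$. The other child then meets $s$ and is below $s$ as well, which gives $b'\leqq s$.

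In particular $b'\ne b$, because the child of $b$ that leads to $b^0$ meets $s$. Every step puts a new vertex below $s$, so the algorithm terminates.

Let $\varrho(b)$ be the number of runs caused by Run($b$), including its own. Let $G(b)$ be the sum, over these runs, of the initial size of $s$ and of all increases of size in paid steps.

**Lemma 9.** *Over all runs caused by Run($b$), each leaf is used in at most one regular step. Moreover, $\varrho(b)\,\delta R\le G(b)$ and*

$$aG(b)\le\phi_{F(b)}(b)+2\mu\big(\varrho(b)-1\big).$$

*Proof.* Consider a leaf that is used in a regular step or passed to a recursive call. It is not below $s$ before that step, and it is below $s$ afterwards. This happens at most once in a run, and the first claim follows by induction. The second claim holds because every run starts from a large point.

For the third claim, follow $\phi_{F(b)}(x)$ with $x=s-h\mathbf 1$ along the run of $b$. It never decreases, and it ends at a value of at most $\phi_{F(b)}(b)$.

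The vertex $b^0$ is internal and has size at most $2\delta R$, so all its leaves are in $F(b)$. By (9), the initial value is at least $a\sigma(s)$.

In a paid step, all leaves of $b'$ are in $F(b)$, and $\sigma(x\wedge b')\ge-ph$. The point $x$ becomes $x\vee b'$. By (8) and (P1), the potential increases by at least $a$ times the increase of size.

In a jump, neither child of $b'$ meets $x$. So $\operatorname{sh}(F(b'))\cap C(x)$ lies in two shadows of measure at most $\mu$ each. By (P1) and (P2), the potential increases by at least $\phi_{F(b')}(b')-2\mu$. By induction, this is at least $aG(b')-2\mu\varrho(b')$.

The numbers $\varrho(b')$ of the jumps add up to $\varrho(b)-1$. Summing the increases proves the claim. □

### 6.3 The probability of a large spanned point

**Proposition 1.** *Fix $K>0$, and let $B$ be a cube of cells with side $O(R)$. The probability that the holes span a point $b^*$ with $T(b^*)\subseteq B$ and $KR\le\sigma(b^*)\le2KR$ is at most*

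$$\exp\Big(-R\int_0^Kg(x^{d-1})\,dx+o(R)\Big).$$

*Proof.* Fix $\varepsilon\in(0,1/2)$ and put $\theta=1-\varepsilon$. The remaining constants are chosen in this order:

- a large $\kappa\ge1$, depending only on $p$ and the bound on the side of $B$;
- a small $\beta\le\varepsilon/(8p+4)$, and $h=\kappa/\beta$;
- the constant $M$ of Lemma 5, and $\beta'=\beta/(M+ph+1)$;
- a small $\delta<\min(K,1)$.

Call an event *negligible* if its probability is at most $e^{-\Lambda_pR}$ for large $n$. We will use that a Poisson variable with mean at most $v$ is at least $j$ with probability at most $(ev/j)^j$. Suppose that $b^*$ exists, and fix a merge tree for it.

*Part 1: total weight.* By Lemma 3(d), the existence of a large leaf is negligible. Lemma 5 gives $\mathbb Ee^{W/2}\le e^{R}$. We also have

$$\mathbb E\exp\Big(\frac12\sum_{u\in\Pi^*}\sigma(u)\Big)\le e^{q'\operatorname{vol}(B)}=e^{O(R)}.$$

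By Markov's inequality and Lemma 5, we can choose $\kappa$ so that, outside negligible events,

$$W\le\kappa R,\qquad \sum_{u\in\Pi}\sigma(u)\le\kappa R.\tag{10}$$

A simple cluster with hole $u$ has weight at most $\min(2\sigma(u),M+1)$. The total weight of all clusters is thus at most $3\kappa R$.

*Part 2: few leaves are crowded.* Consider the internal vertices of size at most $2\delta R$ that have a leaf in $\Pi$. Each of them has leaves in two clusters, and hence has size at least $\ell$. Going through them by decreasing size, select greedily vertices $b^1,\dots,b^j$ with disjoint shadows.

Apply (9) with $h=0$ to each $b^i$, and use the superadditivity of $f$. This gives

$$\sum_i\sigma(b^i)\le\sum_Ow(O)\le3\kappa R,$$

and so $j\le3\kappa R/\ell$.

For every vertex $b$ under consideration, there is a $b^i$ with $\sigma(b^i)\ge\sigma(b)$ and $\sigma(b\wedge b^i)\ge-t$. By (1), $b$ is then below $v^i=\lceil b^i+2\sigma(b^i)\mathbf 1\rceil$. Hence all crowded leaves lie in $\bigcup_iC(v^i)$.

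We have $\sigma(v^i)\le4p\,\sigma(b^i)$. For a fixed list $(v^i)$ arising in this way, the expected number of points of $\Pi^*$ in the union is at most

$$q'\sum_i\sigma(v^i)^d\le q'(4p)^d(2\delta R)^{d-1}\cdot3\kappa R=O(\delta R).$$

The implied constant depends only on $p$ and $\kappa$. There are $R^{O(R/\ell)}=e^{o(R)}$ lists. By Lemma 5 and the Poisson tail bound, having more than $\beta'R$ crowded leaves is negligible if $\delta$ is small.

Outside this event, $\phi_{F(b^*)}(b^*)\le W+\beta R$. Execute Run($b^*$), and write $G=G(b^*)$. Lemma 9 gives $(a-2\mu/(\delta R))\,G\le W+\beta R$. Therefore

$$G\le W+2\beta R\le2\kappa R.\tag{11}$$

In particular, there are $O(1)$ runs and jumps. Each paid step raises some coordinate by at least $h$, so there are at most $2\beta R$ paid steps.

*Part 3: most regular steps move one facet.* An *epoch* is a non-empty set of the following form, for an integer $j$: all regular steps of one run after which the size lies in $((j-1)\sqrt R,\,j\sqrt R]$. By (10), (11) and Lemma 9, the steps other than jumps increase sizes by at most $3\kappa R$ in total. There are thus at most $3\kappa\sqrt R+O(1)\le4\kappa\sqrt R$ epochs.

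The *anchor* of an epoch is $v=\lceil s\rceil$, taken after its last step. In the run of $b$ we always have $s\leqq b+h\mathbf 1$. So anchors have size in $(0,3KR]$ and belong to a fixed set of $O(R^p)$ points. The list of anchors has $e^{o(R)}$ possible values. Before and after each step of the epoch,

$$s\leqq v,\qquad\sigma(v)-\sigma(s)\le2\sqrt R.\tag{12}$$

Call a regular step *straight* if it raises exactly one coordinate. If it is not straight, its leaf $u$ satisfies $u\leqq v$, and $u_k\ge v_k-2\sqrt R$ for two indices $k$. For fixed $v$, the expected number of such points in $\Pi^*$ is

$$O\big(q\,(\sqrt R)^2R^{p-3}\big)=O(1).$$

For a fixed list of anchors it is $O(\sqrt R)$. As in Part 2, having more than $\beta'R$ non-straight regular steps is negligible. Outside this event, these steps increase sizes by at most $\beta R$ in total.

*Part 4: encoding the straight steps.* For each epoch and each $k$, take the union of the intervals traversed by $s_k$ in the straight steps of that epoch. Consecutive intervals are adjacent unless a paid step, a jump or a non-straight regular step occurs between them. All these unions together thus have at most $4p\beta R$ components.

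Shrink each component to integer endpoints, discarding it if no positive length remains. This loses a total length of at most $8p\beta R$. For the $i$-th epoch, with anchor $v^i$, we obtain sets

$$I_{ik}\subseteq[v^i_k-2\sqrt R,\,v^i_k].$$

A *scheme* consists of the anchors and these sets. Given the anchors, a scheme is specified by at most $8p\beta R$ endpoints among at most $12p\kappa R$ candidates. We choose $\beta$ so small that there are at most $e^{\varepsilon R}$ schemes.

Suppose that a straight step raises $s_k$ to $u_k$. Since $u$ meets $s$, we have $u_k-\sigma(u)\le s_k$. So the $k$-interval of $u$ contains $[s_k,u_k]$. Hence $I_{ik}$ is covered by the $k$-intervals of points of $\Pi$ below $v^i$. By Lemma 9, the coverings for different pairs $(i,k)$ use disjoint sets of points.

Put $\tilde g(r)=g\big(q'r^{d-1}/(d-1)!\big)$. If $u\leqq v$ and its $k$-interval has left endpoint $\xi$, then $u-\sigma(u)\mathbf e_k$ lies in the section $y_k=\xi$ of $T(v)$. This section has $(d-1)$-dimensional volume at most $\sigma(v)^{d-1}/(d-1)!$. The $k$-intervals of the points of $\Pi^*$ below $v$ can therefore be embedded in the process of Lemma 2 with $\rho=q'\sigma(v)^{d-1}/(d-1)!$.

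By Lemma 2 and the BK inequality, $\Pi^*$ contains the disjoint coverings of a fixed scheme with probability at most $e^{-\Gamma}$, where

$$\Gamma=\sum_{i,k}\tilde g(\sigma(v^i))\,|I_{ik}|.$$

*Part 5: every scheme is expensive.* Define

$$J(r)=\int_0^r\tilde g(\xi+2\sqrt R)\,d\xi .$$

This function is increasing and concave, with $J(0)=0$ and slope at most $1$. Follow $J(\sigma(s))$ along the run of a vertex $b$. It ends at a value of at least $J(\sigma(b))$, and its contributions are bounded as follows.

- The initial value is at most the initial size.
- In a paid step or a non-straight regular step, it grows by at most the increase of size.
- In a straight step with anchor $v$, it grows by at most $\tilde g(\sigma(v))$ times the increase of size, by (12).
- In a jump to $b'$, the size grows by at most $\sigma(b')+ph$. By concavity, $J$ grows by at most $J(\sigma(b'))+ph$.

Sum over all runs. The term $J(\sigma(b'))$ of each jump cancels against the run of $b'$. With (11), we obtain

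$$J(KR)\le G+\Gamma+(8p+1)\beta R+O(1)\le W+\Gamma+\varepsilon R.\tag{13}$$

Fix a scheme. By Markov's inequality and Lemma 5, the probability that $\Pi$ contains its disjoint coverings and that $W\ge J(KR)-\Gamma-\varepsilon R$ is at most

$$e^{-\theta(J(KR)-\Gamma-\varepsilon R)}\,e^{\varepsilon R}\,e^{-\Gamma}\le e^{-\theta J(KR)+2\varepsilon R}.$$

Summing over the schemes and adding the negligible events, we find that $b^*$ exists with probability at most $e^{-\theta J(KR)+3\varepsilon R}+O(e^{-\Lambda_pR})$. Finally, $J(KR)=R\int_0^Kg(x^{d-1})\,dx+o(R)$, and $\varepsilon$ is arbitrary. □

### 6.4 Almost no local upper bound is merged

*Proof of Theorem 1(c).* Since $c<c_p$, relation (3) gives constants $K$ and $\varepsilon>0$ with

$$R\int_0^Kg(x^{d-1})\,dx\ge(1+\varepsilon)\log n.$$

At most $n$ cells intersect $\mathcal L$. By Lemma 3(d), with probability tending to one, all holes in $\mathcal D^+$ have size less than $KR$.

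In that case, suppose that $\mathcal D^+$ spans a point of size at least $KR$. Sizes are subadditive, so its merge tree has a vertex with size in $[KR,2KR]$. The simplex of that vertex intersects $\mathcal L$. Apply Proposition 1 to a cube around each cell that intersects $\mathcal L$. With probability tending to one, no such vertex exists.

Next, fix a cell $Q$. For $r\ge\ell/2$, consider the event that $Q$ intersects $T(b)$ for a point $b$ spanned by holes, with $r\le\sigma(b)\le2r$. Then $T(b)$ lies in a fixed cube of cells with side $O(r)$. By (9) with $h=0$, the clusters of this cube have total weight at least $r$. Non-touching blocks are independent, so Lemma 4 gives

$$\mathbb E\exp\Big(\frac12\sum_{\text{clusters}}w(O)\Big)\le\prod_{\text{blocks }O}\Big(1+\mathbb E\big[e^{w(O)/2};\,O\text{ open}\big]\Big)=e^{O(qr^d)}.$$

Now $qr^d=(d-1)!\,(r/R)^{d-1}r$. Hence the event has probability at most $e^{-r/4}$ if $r\le\delta_0R$, for a small constant $\delta_0$. For each of the boundedly many values $r=2^{-j}KR>\delta_0R$, $j\ge1$, Proposition 1 gives the bound $e^{-\Omega(R)}$.

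Sum over $r=2^{-j}KR\ge\ell/2$. The probability that $Q$ intersects the simplex of a spanned point with size in $[\ell,KR]$ is at most

$$O(e^{-\ell/8})+e^{-\Omega(R)}=o(\alpha).$$

By Markov's inequality and the first part of the proof, the following holds with probability tending to one. Only $o(q\operatorname{vol}(\mathcal L))$ cells in $\mathcal L$ intersect the simplex of a point of size at least $\ell$ spanned by $\mathcal D^+$.

Finally, let $u$ be the hole of a perfect cell contained in $\mathcal L$, and suppose that $u\notin\mathcal S$. Then $u$ and another point of $\mathcal D$ are below the same $s\in\mathcal S$. So $T(s)$ contains a point of $V\setminus T(u)$, and $\sigma(s)\ge\ell$. By Lemma 1, $s$ is below a point spanned by $\mathcal D^+$. The cell is therefore one of the exceptional cells just counted.

In the proof of part (a), both $|\mathcal D|$ and the number of perfect cells in $\mathcal L$ were shown to be $(1+o(1))q\operatorname{vol}(\mathcal L)$. This completes the proof. □

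## 7 Conclusion

We have determined when objective branching collapses at a node with a random linear front and a parallel lower bound set. For fixed $p\ge3$, the expected non-dominated fraction of the lower bound set has to fall to $(c_p+o(1))/(\log n)^{p-2}$ before a split is likely. At a fixed factor below this value, almost no local upper bound is merged.

The collapse is caused by cascades of merges. Just above the threshold, branching directly on $\mathcal D$ would violate disjointness for only a vanishing fraction of the subproblems, by Theorem 1(a). Enforcing disjointness exactly returns the parent cone. This suggests studying rules that tolerate a small overlap or limit the size of a merged cone.

The results are asymptotic and concern a single node. We give no rate of convergence, and we make no claim about running times on benchmark instances. The case $c=c_p$, curved fronts, and gaps that vary along the lower bound set remain open.
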